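\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[algo2e,ruled,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{\textbf{Shuffled-SARAH does not need Hessian similarity:\\ a short proof}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Beznosikov and Tak\'a\v{c} proved that \texttt{Shuffled-SARAH}, a variance reduced method that never computes a full gradient, converges linearly on strongly convex finite sums. We give a half-page proof of their theorem. It consists of one lemma, which follows from the triangle inequality, and one application of the descent inequality. The proof uses neither the Hessian similarity nor the convexity of the components that the original analysis assumes. It therefore also improves the complexity bound of the unmodified algorithm from $\calO([nL/\mu+n^2\delta/\mu]\log(1/\varepsilon))$ to $\calO((nL/\mu)\log(1/\varepsilon))$.
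\end{abstract}

\section{Introduction}

We consider the finite-sum problem
\begin{equation}\label{prob}
\min_{w\in\R^d}\Big\{P(w):=\frac1n\sum_{i=1}^n f_i(w)\Big\}
\end{equation}
with smooth components $f_i$, $i\in[n]:=\{1,\dots,n\}$. The standard example is empirical risk minimization, where $f_i$ is the loss on one data point or one batch. When $n$ is large, $\nabla P$ is expensive, so one takes steps $w\leftarrow w-\eta v$ along a cheap estimate $v$ of it. This paper is about the analysis of one such method, \texttt{Shuffled-SARAH} \cite{BT}. Below, $L$ is the smoothness constant of the $f_i$, $\mu$ is the strong convexity constant of $P$, and $\delta$ measures how much the Hessians of the $f_i$ differ.

\subsection{Brief Literature Review}

\paragraph{SARAH with shuffling.}
SARAH \cite{SARAH} corrects its estimate at each step by the change in one component gradient, and periodically resets it to $\nabla P$. Beznosikov and Tak\'a\v{c} \cite{BT} visit the components in a permuted order and reset the estimate to the average of the gradients seen in the previous epoch. An average of this kind also appears in AVRG \cite{AVRG}.

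The proof in \cite{BT} rests on three lemmas. The first is a descent inequality. The second is an error bound, obtained from Hessian similarity by two backward inductions. The third uses co-coercivity to show that the norm of the estimate does not increase within an epoch. These are then combined with bounds on two sums of squared distances between iterates.

\paragraph{Later analyses.}
Two later papers remove the term $n^2\delta/\mu$ from the complexity, and both do so by changing the algorithm (Table~\ref{tab}). Nguyen, Tran and Nguyen \cite{NTN} multiply the $i$-th correction by $(n+1)/(n+1-i)$, and their linearly convergent version computes full gradients. Medyakov et al.\ \cite{Med} multiply each correction by $1/n$, and they also study an SVRG analogue. Their work is the closest to ours. It bounds the error of an epoch by the estimates of two consecutive epochs without similarity, while keeping the descent lemma of \cite{BT} and the route through sums of squared distances. For SAG, SAGA and IAG, which store $n$ gradients, a short analysis is given in \cite{ZHM}.

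\paragraph{Ideas that we reuse.}
The Lyapunov function and the treatment of an epoch as one inexact gradient step come from \cite{BT}. Bounding a SARAH correction by $L$ times the step length is standard in the nonconvex analysis of SARAH \cite{FS}. The same bound for stale gradients is standard for IAG \cite{GOP,ZHM}. Estimates of the drift within an epoch in terms of itself are common for shuffling methods \cite{MKR}. Keeping the negative squared-step term of the descent inequality is familiar from \cite{FS,PAGE}.

\begin{table}[h]
\centering\small
\caption{Guarantees for SARAH with shuffling. Complexity counts component gradients.}\label{tab}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcccc}
\toprule
Reference & Weight of correction $i$ & No full grad.? & No similarity? & Complexity\\
\midrule
\cite{BT} & $1$ & yes & no & $\calO\big([n\frac L\mu+n^2\frac\delta\mu]\log\frac1\varepsilon\big)$\\
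\cite{Med} & $1/n$ & yes & yes & $\calO\big(n\frac L\mu\log\frac1\varepsilon\big)$\\
\cite{NTN}, exact mode & $\frac{n+1}{n+1-i}$ & no & yes & $\calO\big(n\frac L\mu\log\frac1\varepsilon\big)$\\
This paper & $1$ & yes & yes & $\calO\big(n\frac L\mu\log\frac1\varepsilon\big)$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contribution}

We prove Theorem~1 of \cite{BT} for the same algorithm and the same Lyapunov function. The whole argument is Lemma~\ref{lem} and the proof that follows it in Appendix~\ref{proofs}. It needs no induction, no co-coercivity and no sums of squared distances.

The simpler proof also gives a stronger statement. The similarity assumption and the restriction $\eta\le 1/(8n^2\delta)$ disappear, the components may be nonconvex, and the contraction factor improves from $1-\eta\mu(n+1)/2$ to $1-\eta\mu(n+1)$. To our knowledge, the complexity $\calO((nL/\mu)\log(1/\varepsilon))$ was not known for the unmodified method. Since the method is unchanged, we refer to \cite{BT} for experiments.

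\section{\texttt{Shuffled-SARAH}}

\paragraph{An intuition.}
With $\eta\le1/(8nL)$, an epoch is too short for any component gradient to change by more than a small fraction of $\|v_s\|$, where $v_s$ is the estimate at the start of the epoch. Hence all directions in the epoch are close to $v_s$, and the gradients collected along the way are still accurate at its end. We never need the SARAH corrections to track $\nabla P$. It is enough that they are small, and for this the components need not resemble each other.

\paragraph{The Algorithm.}
Algorithm~\ref{alg} is Algorithm~1 of \cite{BT} with the inner iterates indexed. In the first pass no finished average is available, so the running average $\tilde v$ is used in its place. In \cite{BT} this is implemented by letting $v_0$ and $\tilde v$ share memory.

\begin{algorithm2e}[h]
\caption{\texttt{Shuffled-SARAH} \cite{BT}}\label{alg}
\DontPrintSemicolon
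\textbf{Input:} step-size $\eta>0$, point $w_0\in\R^d$; set $v_0=0$\;
\For{$s=0,1,2,\dots$}{
 take any permutation $(\pi_s^1,\dots,\pi_s^n)$ of $[n]$; set $\tilde v=\Delta=0$\;
 $w_s^0=w_s$, \quad $v_s^0=v_s$, \quad $w_s^1=w_s^0-\eta v_s^0$\;
 \For{$i=1,\dots,n$}{
  $\tilde v=\frac{i-1}{i}\tilde v+\frac1i\nabla f_{\pi_s^i}(w_s^i)$\;
  $\Delta=\Delta+\nabla f_{\pi_s^i}(w_s^i)-\nabla f_{\pi_s^i}(w_s^{i-1})$\;
  $v_s^i=v_s+\Delta$ if $s\ge1$, and $v_s^i=\tilde v+\Delta$ if $s=0$\;
  $w_s^{i+1}=w_s^i-\eta v_s^i$\;
 }
 $w_{s+1}=w_s^{n+1}$, \quad $v_{s+1}=\tilde v$\;
}
\end{algorithm2e}

Thus every epoch $s\ge1$ goes from $w_s$ to $w_{s+1}$ by the $n+1$ steps $-\eta v_s^0,\dots,-\eta v_s^n$, and
\begin{equation}\label{rec}
v_s^i=v_s+\sum_{k=1}^i\big[\nabla f_{\pi_s^k}(w_s^k)-\nabla f_{\pi_s^k}(w_s^{k-1})\big],
\qquad
v_{s+1}=\frac1n\sum_{i=1}^n\nabla f_{\pi_s^i}(w_s^i).
\end{equation}

\section{Theoretical Analysis}\label{theory}

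Throughout, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm.

\begin{assumption}\label{ass}
Problem \eqref{prob} has a finite optimal value $P^*$, and there are constants $0<\mu\le L$ such that, for all $w,w'\in\R^d$,
\begin{itemize}
\item[(i)] $\|\nabla f_i(w)-\nabla f_i(w')\|\le L\|w-w'\|$ for every $i\in[n]$;
\item[(ii)] $\|\nabla P(w)\|^2\ge2\mu\,(P(w)-P^*)$.
\end{itemize}
\end{assumption}

Part (ii) is the Polyak--{\L}ojasiewicz inequality. It holds for every $\mu$-strongly convex $P$ \cite{KNS}, as one sees by minimizing both sides of $P(w')\ge P(w)+\langle\nabla P(w),w'-w\rangle+\frac\mu2\|w'-w\|^2$ over $w'$. For such a $P$, part (i) forces $\mu\le L$. So Assumption~\ref{ass} follows from the assumptions of \cite{BT}. These are part (i), $\mu$-strong convexity of $P$, convexity and twice differentiability of each $f_i$, and the similarity condition $\|\nabla^2f_i(w)-\nabla^2P(w)\|\le\delta/2$.

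\begin{theorem}\label{main}
Let Assumption~\ref{ass} hold, and run Algorithm~\ref{alg} with arbitrary permutations and
\begin{equation}\label{step}
0<\eta\le\frac1{8nL}.
\end{equation}
Then for every $s\ge2$,
\begin{equation}\label{contr}
P(w_{s+1})-P^*+\frac{\eta(n+1)}{16}\|v_s\|^2
\le\big(1-\eta\mu(n+1)\big)\Big(P(w_s)-P^*+\frac{\eta(n+1)}{16}\|v_{s-1}\|^2\Big).
\end{equation}
\end{theorem}

Theorem~1 of \cite{BT} is inequality \eqref{contr} with the larger factor $1-\eta\mu(n+1)/2$, under the stronger assumptions above and for $\eta\le\min\{\frac1{8nL},\frac1{8n^2\delta}\}$. It is therefore a consequence of Theorem~\ref{main}; the range of $s$ is discussed below. Iterating \eqref{contr} gives the complexity.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, let $G=\max_i\|\nabla f_i(w_0)\|$. Then for $s\ge2$,
\[
P(w_s)-P^*\le\frac{2G^2}{\mu}\big(1-\eta\mu(n+1)\big)^{s-2}.
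\]
For $\eta=1/(8nL)$, the accuracy $P(w_s)-P^*\le\varepsilon$ is reached after
\[
\calO\Big(n\frac L\mu\log\frac1\varepsilon\Big)\quad\text{evaluations of component gradients,}
\]
where the constant $2G^2/\mu$ inside the logarithm is suppressed. For $\eta=\min\{\frac1{8nL},\frac1{8n^2\delta}\}$, one recovers the bound $\calO([nL/\mu+n^2\delta/\mu]\log(1/\varepsilon))$ of \cite{BT}.
\end{corollary}

\paragraph{The range of $s$.}
The statement in \cite{BT} does not specify $s$. Its proof uses \eqref{rec} in epochs $s$ and $s-1$, so it too concerns $s\ge2$. This range cannot be enlarged. For $s=0$ the vector $v_{-1}$ is undefined, and for $s=1$ the inequality can fail even under the assumptions of \cite{BT}.

To see this, take $d=1$, $n=2$, $f_1(w)=\frac12w^2+31w$ and $f_2(w)=\frac12w^2-31w$. Here $L=\mu=1$, $P^*=0$, and the Hessians coincide. With $\eta=1/16$, $w_0=1$ and the order $(1,2)$, the first pass uses the directions $0$, $32$, $-2$. It ends with $w_1=-7/8$ and $v_1=\frac12(32-32)=0$. Hence $w_2=w_1$, and the positive gap $P(w_1)-P^*$ does not contract. The shared variable $v_0$ of \cite{BT} is zero both before and after the first pass, so the inequality fails with either value.

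\paragraph{Other variants.}
The proof is unchanged if the corrections in \eqref{rec} are multiplied by weights in $[0,1]$. So Theorem~\ref{main} also covers the SARAH variant of \cite{Med}. If, as in that paper, the first pass keeps $v_0=0$ and does not use $\tilde v$, then $w_1=w_0$ and $v_1=\nabla P(w_1)$. In that case the proof gives \eqref{contr} for $s=1$ as well. The version with full gradients is treated in Appendix~\ref{rr}.

\begin{thebibliography}{99}\small

\bibitem{BT} A.~Beznosikov and M.~Tak\'a\v{c}. Random-reshuffled SARAH does not need full gradient computations. arXiv:2111.13322, 2021.

\bibitem{GOP} M.~G\"urb\"uzbalaban, A.~Ozdaglar and P.~A.~Parrilo. On the convergence rate of incremental aggregated gradient algorithms. \emph{SIAM Journal on Optimization}, 27(2), 2017.

\bibitem{KNS} H.~Karimi, J.~Nutini and M.~Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition. \emph{ECML PKDD}, 2016.

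\bibitem{PAGE} Z.~Li, H.~Bao, X.~Zhang and P.~Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. \emph{ICML}, 2021.

\bibitem{Med} D.~Medyakov, G.~Molodtsov, S.~Chezhegov, A.~Rebrikov and A.~Beznosikov. Variance reduction methods do not need to compute full gradients: Improved efficiency through shuffling. arXiv:2502.14648, 2025.

\bibitem{MKR} K.~Mishchenko, A.~Khaled and P.~Richt\'arik. Random reshuffling: Simple analysis with vast improvements. \emph{NeurIPS}, 2020.

\bibitem{Nes} Yu.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem{NTN} D.~T.~Nguyen, T.~H.~Tran and L.~M.~Nguyen. Adjusted Shuffling SARAH: Advancing complexity analysis via dynamic gradient weighting. arXiv:2506.12444, 2025.

\bibitem{SARAH} L.~M.~Nguyen, J.~Liu, K.~Scheinberg and M.~Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.

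\bibitem{FS} L.~M.~Nguyen, M.~van Dijk, D.~T.~Phan, P.~H.~Nguyen, T.-W.~Weng and J.~R.~Kalagnanam. Finite-sum smooth optimization with SARAH. arXiv:1901.07648, 2019.

\bibitem{AVRG} B.~Ying, K.~Yuan and A.~H.~Sayed. Variance-reduced stochastic learning under random reshuffling. \emph{IEEE Transactions on Signal Processing}, 68, 2020.

\bibitem{ZHM} F.~Zhu, R.~W.~Heath Jr.\ and A.~Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.

\end{thebibliography}

\appendix

\section{\texttt{RR-SARAH}}\label{rr}

The second method of \cite{BT}, \texttt{RR-SARAH}, starts every epoch $s\ge0$ from $v_s=\nabla P(w_s)$ and then uses the directions $v_s^i$ of \eqref{rec}. The following result strengthens Theorem~2 of \cite{BT} in the same way.

\begin{theorem}\label{thrr}
Under Assumption~\ref{ass} and \eqref{step}, \texttt{RR-SARAH} satisfies, for every $s\ge0$,
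\[
P(w_{s+1})-P^*\le\big(1-\eta\mu(n+1)\big)\big(P(w_s)-P^*\big).
\]
\end{theorem}

\section{Proofs for Section~\ref{theory} and Appendix~\ref{rr}}\label{proofs}

The only outside fact we use is the descent inequality \cite[Lemma~1.2.3]{Nes}: since $\nabla P$ is $L$-Lipschitz,
\begin{equation}\label{desc}
P(w')\le P(w)+\langle\nabla P(w),w'-w\rangle+\tfrac L2\|w'-w\|^2\qquad\text{for all }w,w'\in\R^d.
\end{equation}
Write $h=\eta(n+1)$. By \eqref{step}, $h\mu\le hL\le\frac14$.

\begin{lemma}\label{lem}
Under Assumption~\ref{ass}(i) and \eqref{step}, for $s\ge1$ and $0\le i\le n$,
\[
\|v_s^i-v_s\|\le\tfrac17\|v_s\|
\qquad\text{and}\qquad
\|\nabla P(w_{s+1})-v_{s+1}\|\le\tfrac17\|v_s\|.
\]
\end{lemma}

\begin{proof}
Let $M=\max_{0\le i\le n}\|v_s^i\|$. Each step of epoch $s$ has length at most $\eta M$, so it changes each $\nabla f_j$ by at most $L\eta M\le M/(8n)$ in norm. By \eqref{rec}, the vector $v_s^i-v_s$ is a sum of at most $n$ such changes. So is each bracket in
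\[
\nabla P(w_{s+1})-v_{s+1}=\frac1n\sum_{k=1}^n\big[\nabla f_{\pi_s^k}(w_s^{n+1})-\nabla f_{\pi_s^k}(w_s^k)\big],
\]
an identity that holds because $\pi_s$ is a permutation. Hence both left-hand sides in the lemma are at most $M/8$. The first of these bounds gives $M\le\|v_s\|+M/8$, that is, $M/8\le\|v_s\|/7$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{main}}]
Put $g=\nabla P(w_s)$, $a=\|v_s\|$, $b=\|v_{s-1}\|$ and $u=\frac1{n+1}\sum_{i=0}^nv_s^i$, so that $w_{s+1}=w_s-hu$. Lemma~\ref{lem}, for epochs $s$ and $s-1$, gives $\|u-v_s\|\le a/7$ and $\|v_s-g\|\le b/7$. Therefore
\[
\|u\|\ge\tfrac67a,\qquad\|u-g\|^2\le\tfrac2{49}(a^2+b^2).
\]
By \eqref{desc} and $hL\le\frac14$,
\begin{align*}
P(w_{s+1})-P(w_s)&\le-h\langle g,u\rangle+\frac h8\|u\|^2
=\frac h2\Big(\|u-g\|^2-\|g\|^2-\frac34\|u\|^2\Big)\\
&\le-\frac h2\|g\|^2-\frac{25h}{98}a^2+\frac h{49}b^2 .
\end{align*}
With Assumption~\ref{ass}(ii), this becomes
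\[
P(w_{s+1})-P^*+\frac{25h}{98}a^2\le(1-h\mu)\big(P(w_s)-P^*\big)+\frac h{49}b^2 .
\]
Since $\frac{25}{98}\ge\frac1{16}$ and $\frac1{49}\le\frac3{64}\le\frac{1-h\mu}{16}$, inequality \eqref{contr} follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thrr}}]
The first bound of Lemma~\ref{lem} does not depend on how $v_s$ was obtained, so it holds in every epoch of \texttt{RR-SARAH}. Now $v_s=g$, and the preceding proof applies with $b=0$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
Theorem~\ref{main} gives $P(w_s)-P^*\le(1-h\mu)^{s-2}V$, where $V=P(w_2)-P^*+\frac h{16}\|v_1\|^2$.

To bound $V$, let $M=\max_{0\le i\le n}\|v_0^i\|$. Since $v_0^0=0$, epoch $0$ has at most $n$ nonzero steps, and each changes every $\nabla f_j$ by at most $M/(8n)$. Throughout this epoch, therefore, $\|\Delta\|\le M/8$, while all component gradients, and hence $\tilde v$, have norm at most $G+M/8$. Thus $M\le G+M/4$, which means $M/8\le G/6$. It follows that $\|v_1\|$ and $\|\nabla P(w_1)\|$ are at most $\frac76G$.

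By Lemma~\ref{lem}, $L\|w_2-w_1\|\le hL\cdot\frac87\|v_1\|\le\frac13G$, so $\|\nabla P(w_2)\|\le\frac32G$. Assumption~\ref{ass}(ii) and $h\le1/(4\mu)$ now give
\[
V\le\frac{9G^2}{8\mu}+\frac1{64\mu}\cdot\frac{49G^2}{36}\le\frac{2G^2}{\mu}.
\]
So the accuracy $\varepsilon$ is reached for every $s\ge2$ with $s-2\ge\frac1{h\mu}\log\frac{2G^2}{\mu\varepsilon}$, and each epoch costs $2n$ component gradients. Finally, $\frac1{h\mu}\le 8L/\mu$ for the first step-size in the corollary, and $\frac1{h\mu}\le8\max\{L,n\delta\}/\mu$ for the second.
\end{proof}

\end{document}
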